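# Speed limit and range of an active drop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterned activity can steer a drop, and optimal control has been used to ask how cheaply this can be done. Here we ask how fast and how far. We study smooth positive solutions of the two-dimensional lubrication model of Shankar, Raju and Mahadevan, without slip or disjoining pressure. The amount of liquid is fixed, and the activity is bounded by $Z$ but otherwise arbitrary in space and time. We prove that a drop crossing a long enough stretch of prewetted substrate at mean speed $V$ leaves a trail of mean thickness at least a constant times $V^{2/3}$. Consequently a fixed fraction of the liquid can be carried only a distance $O(T^{2/5})$ in time $T$, up to an additive term logarithmic in the initial film thickness. On a long ring of length $L$, the greatest sustainable speed is of order $Z^{9/4}L^{-3/2}$. Exact travelling drops, on films of matched thickness, show that these exponents are sharp.

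**Significance.** A liquid meniscus in steady retreat leaves a film whose thickness obeys the Landau–Levich law. A drop with programmable internal stress might hope to evade this loss by pulsing, splitting or sweeping up its own tail. For a slender planar drop on a wetted substrate, we show that with bounded activity no such strategy gains more than a constant factor over long distances.

---

Active fluids generate their own stresses, and patterning those stresses offers a way to move liquid without pumps. Shankar, Raju and Mahadevan (1) posed the transport of a slender active drop as an optimal control problem. In a two-mode reduction they found a gather–move–spread strategy, and a largest displacement beyond which smooth optimal policies cease to exist. Their continuum simulations show a drop that develops a thin tail when strongly driven. Later work has computed controls for volatile drops (2) and for drops in channels (3). Steadily migrating active drops have been studied numerically and asymptotically (4, 5).

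How far can any control move such a drop in a given time? The displacement bound of ref. 1 does not answer this, because its reduced model can translate a drop indefinitely at constant speed. If the driving is unrestricted, even the dissipation can be made arbitrarily small, since concentrated liquid is cheap to move (6). The question therefore concerns bounded activity. The classical theory of film deposition (7, 8) suggests an answer, but it describes steady menisci and places no limit on an unsteady controller.

Here we prove that the classical scaling constrains every protocol, and we construct protocols that attain it. Our main tool is Kadanoff's entropy $\int h^{-3/2}$ (9), one of a well-known family of thin-film entropies (10–12). The closest earlier result is due to Burchard, Chugunova and Stephens (13). For a film on a cylinder, they combined this entropy with an energy inequality to limit the rate of drainage.

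Two difficulties separate drainage from transport. A freely varying activity destroys the energy inequality. Moreover, the total entropy of a travelling drop is constant whatever its speed. We overcome the first by using the entropy dissipation itself to control the height, and the second by weighting the entropy with the mass coordinate.

## Mathematical model for fast droplet transport

### Lubrication dynamics with bounded activity

The height $h(x,t)$ of a drop with viscosity $\eta$ and surface tension $\gamma$ obeys (1)

$$
h_t+q_x=0,\qquad q=\frac{h^3}{3\eta}\,\partial_x(\gamma h_{xx}+\zeta h).
$$

We assume $|\zeta|\le Z$. Let $A$ be the total area of liquid, including the film that wets the substrate. We measure $\zeta$ in units of $Z$, and $x$, $h$, $t$ in units of

$$
\ell=\sqrt{\gamma/Z},\qquad A/\ell,\qquad 3\eta\ell^7/(\gamma A^3).
$$

The equations become

$$
h_t+q_x=0,\qquad q=h^3\sigma_x,\qquad \sigma=h_{xx}+\zeta h,\qquad |\zeta|\le1. \tag{1}
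$$

A *protocol* is a smooth solution $(h,\zeta)$ of Eq. 1 with $h>0$. We impose no bound on the derivatives of $\zeta$, on the surface energy or on the dissipation. Throughout, $c$ and $C$ denote positive universal constants, with any further dependence shown by a subscript. We write $f\asymp g$ if $cg\le f\le Cg$.

A scaling argument indicates what to expect. Activity can gather the liquid into a drop of width $\ell$, whose edges have curvature of order $A/\ell^3$. Where the film is thin, the active stress $\zeta h$ is too weak to compete with this curvature, so the rear meniscus is essentially passive. In steady motion at speed $V$ it deposits a film of thickness $(\ell^3/A)(\eta V/\gamma)^{2/3}$ (7, 8). The journey ends when this film has used up the drop.

### Transport tasks

The first task is a single passage over a window $[0,D]$. We say that *an area $\mu$ crosses the window* by time $T$ if

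$$
\int_0^T q(D,t)\,dt\ \ge\ \mu+\int_0^D h(x,0)\,dx. \tag{2}
$$

Thus the net outflow at the far end exceeds the initial contents of the window by at least $\mu$.

The second task is sustained motion on a ring of length $L$, with $\int h\,dx=1$. The displacement of the centre of mass, counted with winding, is

$$
X(t)=\int_0^t\!\!\int q\,dx\,dt'.
$$

To measure how well the drop stays together, we say that a protocol *spills at most $\epsilon$* if, at every sufficiently large time, some half of the ring holds area at most $\epsilon$. Every protocol spills at most $1/2$.

## Limits and protocols for fast droplet transport

### Trail and range

Our first result is local and needs no boundary conditions. All proofs are in the Supporting Information (SI).

**Theorem 1.** *Let $D\ge8$ and $0<\mu,\delta\le1$. Consider a protocol on $[0,D]\times[0,T]$ with $h(x,0)\ge\delta$ and with $\int_0^Dh\,dx\le1$ at all times. If an area $\mu$ crosses the window, then*

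$$
\int_2^{D-2}h(x,T)^{-3/2}\,dx\ \le\ C_\mu\big[T+D\log(e/\delta)\big]. \tag{3}
$$

Let $\epsilon=\int_0^Dh(x,T)\,dx$ be the area left behind. By Jensen's inequality, the left side of Eq. 3 is at least $(D/2)^{5/2}\epsilon^{-3/2}$. Since $\epsilon\le1$, we obtain a bound on the range:

$$
D\le C_\mu\big[T^{2/5}+\log^{2/3}(e/\delta)\big]. \tag{4}
$$

Once $D$ exceeds a large enough multiple of $\log^{2/3}(e/\delta)$, the logarithm in Eq. 3 can be absorbed, leaving $T\ge c_\mu D^{5/2}\epsilon^{-3/2}$. In physical units, the mean thickness of the trail then satisfies

$$
\bar h_{\rm trail}\ \ge\ c_\mu\,\frac{\ell^3}{A}\left(\frac{\eta D}{\gamma T}\right)^{2/3}. \tag{5}
$$

This is the Landau–Levich scaling, now as an inequality for arbitrary unsteady driving.

### Sustained speed

On a ring we can also allow slip and a disjoining pressure $\Pi$, by replacing the flux with

$$
q=(h^3+bh^2)\,\partial_x\big(\sigma+\Pi(h)\big),\qquad b\ge0,\quad \Pi'\le1. \tag{6}
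$$

Here $\Pi$ is smooth on $(0,\infty)$. Its stabilizing part, where $\Pi'<0$, may be arbitrarily strong.

**Theorem 2.** *Let $L\ge1$ and $0<\epsilon\le1/2$. Every unit-area protocol on the ring that has the flux in Eq. 6, exists for all $t\ge0$ and spills at most $\epsilon$ satisfies*

$$
\limsup_{t\to\infty}\frac{|X(t)|}{t}\ \le\ C\Big(\frac{\epsilon}{L}\Big)^{1/2}\Big(\frac{\epsilon}{L}+b\Big). \tag{7}
$$

### A protocol that attains the limits

We return to $b=0$ and $\Pi=0$. A *resting drop* is a smooth positive unit-area profile that can be held stationary by an activity with $|\zeta|<1$. The flat film is an example.

**Theorem 3.** *There is a universal $L_0$ with the following property. Let $L\ge L_0$, $0<\epsilon\le1/2$ and $\delta=\epsilon/(4L)$. Then Eq. 1 has a unit-area travelling wave $h(x-Vt)$ on the ring such that:*

1. *$|\zeta|\le1/2$ and $h\ge c\delta$;*
2. *$h=\delta$ outside an arc of length $L_0/2$;*
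3. *$V\asymp\delta^{3/2}$ and $\dot X\ge3V/4$.*

*Every resting drop can be steered onto a translate of this wave in finite time.*

The wave has two passive menisci joined by an active core. Let $V_{\max}$ be the supremum of the long-time speeds of all protocols that spill at most $\epsilon$. Theorems 2 and 3 give, in physical units and for $L\ge L_0\ell$,

$$
\boxed{\;V_{\max}\ \asymp\ \frac{A^3Z^{9/4}}{\eta\,\gamma^{5/4}}\Big(\frac{\epsilon}{L}\Big)^{3/2}.\;} \tag{8}
$$

Taking $\epsilon=1/2$ gives the top speed with no constraint on spillage.

The same wave shows that Theorem 1 is sharp. Take $L=2D$, start the drop outside $[0,D]$, and run one lap, so that $T=L/V\asymp D\delta^{-3/2}$. The outflow is $\dot X/V\ge3/4$ and the window initially holds at most $1/16$, so an area $1/2$ crosses. Both sides of Eq. 3 are of order $D\delta^{-3/2}$. For $\epsilon=1/2$ we have $D\asymp T^{2/5}$.

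Eq. 8 also survives a disjoining pressure when the activity is strong. Suppose that, in physical units, $\Pi'\le Z$ everywhere and $|\Pi(h)|\le Zh/2$ for $h\ge c\epsilon A/L$. Theorem 2 gives the upper bound, and subtracting $\Pi(h)/h$ from the activity preserves the wave. For the usual power-law precursor-film potentials, both conditions hold once $Z$ is large enough.

## Discussion

For a drop of unit area and size $R$, the reduced model of ref. 1 gives $\dot X=18\Delta\zeta/(35\eta R^4)$, where $\Delta\zeta$ is the activity difference across the drop. With $R\sim\ell$ and $\Delta\zeta\sim Z$, this exceeds the true sustainable speed by a factor of order $(L/\ell)^{3/2}$. The missing degree of freedom is the tail. On a wetted substrate no refinement of the control removes it, and Eq. 8 quantifies the resulting trade-off between speed and precision.

Our bounds are sharp in scaling, and we have not found the best constants. The example that saturates Theorem 1 has a flying start on a film as thick as its trail. We do not claim attainment in a single passage from rest, or on a much thinner film. Theorem 1 also omits disjoining pressure, which the simulations in ref. 1 include. When attractive surface forces dominate the activity, Theorem 2 applies with $Z$ replaced by $\sup\Pi'$, but it need not be sharp. It remains open whether unsteady driving can improve on the best steady drop even by a constant factor.

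## Supporting Information

### A. Entropy balance and an interpolation lemma

Write $u=\sqrt h$ and $m(h)=h^3+bh^2$. Define $G$ by $G''=h^{-1/2}/m$ and $G(\infty)=G'(\infty)=0$. It is positive, decreasing and convex. For $b=0$ it equals $\frac4{15}h^{-3/2}$.

With the flux in Eq. 6,

$$
G_t=-(G'q)_x+2u_x\,\partial_x(\sigma+\Pi),\qquad \sigma=2uu_{xx}+2u_x^2+\zeta u^2.
$$

Using $2u_x\sigma_x=(2u_x\sigma)_x-2u_{xx}\sigma$, we obtain a local form of the identity used in ref. 13:

$$
\begin{gathered}
G_t+J_x=S,\qquad J=G'q-2u_x\sigma+\tfrac43u_x^3,\\
S=-4uu_{xx}^2-2\zeta u^2u_{xx}+4\Pi'uu_x^2 .
\end{gathered} \tag{S1}
$$

All error terms will be handled by one lemma.

**Lemma S1.** *Let $v>0$ and $0\le w\le1$ be smooth, either on a ring or on an interval in which $w$ has compact support. Let $\rho=\rho(v)\ge1$ be a smooth nondecreasing function of $v\ge0$, and suppose $|w_x|\le K\rho$. Put*

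$$
E=\int w^6vv_{xx}^2,\qquad I_0=\int w^2\rho^4v^3,\qquad I_2=\int w^4\rho^2vv_x^2,
$$

$$
\mathcal R=\int\big(w^4\rho^2v+w^5\rho|v_x|\big)\big(v|v_{xx}|+v_x^2+v^2\big).
$$

*Then*

$$
I_2\le C_K\big(\sqrt{EI_0}+I_0\big),\qquad \mathcal R\le C_K\big(E^{3/4}I_0^{1/4}+I_0\big).
$$

*Proof.* Let $F(v)=\int_0^vs\rho(s)^2ds\le v^2\rho^2/2$. Integration by parts and the Cauchy–Schwarz inequality give

$$
I_2=-\int F(v)\,(w^4v_x)_x\le\tfrac12\sqrt{EI_0}+2K\sqrt{I_2I_0}.
$$

This proves the first bound. Similarly, with $F_1(v)=\int_0^v\rho\le v\rho$,

$$
I_3:=\int w^5\rho|v_x|^3=-\int F_1(v)\,(w^5v_x|v_x|)_x\le2\sqrt{EI_2}+5KI_2 .
$$

The six terms of $\mathcal R$ are bounded by $\sqrt{EI_0}$, $I_2$, $I_0$, $\sqrt{EI_2}$, $I_3$ and $\sqrt{I_2I_0}$, respectively. The second bound follows. ∎

### B. Proof of Theorem 1

**Step 1: the height is bounded on average.** Choose a cutoff $w(x)$ supported in $(0,D)$ and equal to $1$ on $[1,D-1]$, with universally bounded first and second derivatives. Put $\omega=w^6$, and use the notation of Lemma S1 with $v=h$ and $\rho=1$. Two integrations by parts give

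$$
\frac{d}{dt}\int\omega\log h=\int\big(\omega hh_{xx}+\omega h_x^2-\omega_xhh_x-\omega_{xx}h^2\big)(h_{xx}+\zeta h).
$$

The first product is $E$. We have $\int\omega h_x^2h_{xx}=-\frac13\int\omega_xh_x^3$, as well as $|\omega_x|\le Cw^5$ and $|\omega_{xx}|\le Cw^4$. Every other product is therefore bounded by $C\mathcal R$. By Lemma S1 and Young's inequality,

$$
\frac d{dt}\int\omega\log h\ \ge\ \tfrac12E-CI_0. \tag{S2}
$$

Let $Y(t)=\max_x wh$. Since $\int h\le1$, we have $I_0\le Y^2$ and

$$
Y^2\le\int|(w^2h^2)_x|\le2\sqrt{I_2}+CY.
$$

The bound on $I_2$ now gives $Y^4\le C(Y\sqrt E+Y^2)$, and hence $Y^6\le C(1+E)$. So the right side of Eq. S2 is at least $cY^6-C$.

The integral $\int\omega\log h$ is at least $-D\log(1/\delta)$ initially and at most $\int h\le1$ finally. Thus

$$
\int_0^TY^6\,dt\le C\big[T+D\log(e/\delta)\big]. \tag{S3}
$$

**Step 2: the entropy of the arriving liquid.** Define the mass coordinate $M$ by

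$$
M_x=h,\qquad M_t=-q,\qquad M(0,0)=0.
$$

On the window we have $M(x,0)\ge0$, while Eq. 2 gives $M(x,T)\le M(D,T)\le-\mu$.

Choose a cutoff $\psi$ supported in $(1,D-1)$ and equal to $1$ on $[2,D-2]$, again with universally bounded derivatives. Choose a cutoff $\chi$ equal to $1$ on $(-\infty,-\mu]$ and to $0$ on $[0,\infty)$. We now use Lemma S1 with

$$
w=\psi(x)\chi(M),\qquad v=u,\qquad \rho=1+u^2,\qquad K=C_\mu .
$$

Write $\omega=w^6=\Omega(x,M)$. The first partial derivatives $\Omega_1,\Omega_2$ of $\Omega$ are bounded by $C_\mu w^5$, and its second partial derivatives by $C_\mu w^4$. Also

$$
\omega_t=-\Omega_2q,\qquad \omega_x=\Omega_1+\Omega_2u^2,\qquad Gq=\tfrac4{15}u^3\sigma_x,\qquad G'q=-\tfrac25u\sigma_x .
$$

Insert these in $\frac d{dt}\int\omega G=\int(\omega_tG+\omega_xJ+\omega S)$, and integrate the terms containing $\sigma_x$ by parts. The result is

$$
\frac d{dt}\int\omega G=-4E+\int\big(\beta\sigma+\tfrac43\omega_xu_x^3-2\omega\zeta u^2u_{xx}\big),
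$$

where

$$
\beta=\partial_x\big(\tfrac25\Omega_1u+\tfrac23\Omega_2u^3\big)-2\omega_xu_x .
$$

We have $|\beta|\le C_\mu(w^4\rho^2u+w^5\rho|u_x|)$ and $|\sigma|\le2(u|u_{xx}|+u_x^2+u^2)$. Therefore

$$
\frac d{dt}\int\omega G\le-4E+C_\mu\mathcal R\le C_\mu I_0 .
$$

On $[1,D-1]$ we have $h\le Y$, so

$$
I_0\le\int_1^{D-1}(1+h)^4h^{3/2}\le(1+Y)^{9/2}\le C(1+Y^6).
$$

The weight $\omega$ vanishes at $t=0$ and equals $1$ on $[2,D-2]$ at $t=T$. Integrating in time and using Eq. S3 proves Eq. 3. ∎

### C. Proof of Theorem 2

**Step 1: the entropy source.** Use Lemma S1 with $v=u$ and $w=\rho=1$. Let $U=\max u$. Since $\int u^2=1$ and $\min u\le1$,

$$
I_0\le U,\qquad U^{5/2}\le1+\tfrac52\int u^{3/2}|u_x|\le1+\tfrac52\sqrt{I_2}.
$$

Hence $U^5\le C(1+U+\sqrt{EU})$, and it follows that

$$
U\le C(1+E)^{1/9},\qquad \mathcal R\le C(1+E)^{7/9}. \tag{S4}
$$

Put $\mathcal G=\int G(h)$ and $S_0=2u^2|u_{xx}|+4uu_x^2$. Then $S\le S_0-4uu_{xx}^2$, so $|S|\le2S_0-S$. Also $\int S_0\le4\mathcal R\le E+C$. Since $\dot{\mathcal G}=\int S$, we get

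$$
3E\le C-\dot{\mathcal G},\qquad \int|S|\le2E+C-\dot{\mathcal G}. \tag{S5}
$$

**Step 2: displacement as an entropy-weighted average.** With $M$ defined as in Section B, the function $N=M-x/L$ is periodic. Its oscillation is at most $1$, and $\frac d{dt}\int N=-\dot X$. Define

$$
\Phi(t)=\frac1{\mathcal G}\int NG(h)\,dx .
$$

Pairing one density with the primitive of another is an idea familiar from interaction functionals in kinetic theory (14). Since $\Phi$ is an average of $N$, we have $|N-\Phi|\le1$. Consequently

$$
|X(T)|\le2L+L\,|\Phi(T)-\Phi(0)|. \tag{S6}
$$

By Eq. S1,

$$
\mathcal G\dot\Phi=\int\big[-Gq+(h-L^{-1})J\big]+\int(N-\Phi)S. \tag{S7}
$$

Set $f(h)=m\,[(h-L^{-1})G'-G]$. The terms of Eq. S7 that contain $q$ equal

$$
\int f(h)\,\partial_x(\sigma+\Pi)=-2\int f'(h)\,uu_x\sigma,
$$

because $f(h)\,\partial_x\Pi(h)$ is a total derivative.

The function $h^{5/2}G''=1/(h+b)$ is decreasing. Integrating from $h$ to infinity gives $|G'|\le\frac23hG''$ and $G\le\frac43h^2G''$. Together with $hm'\le3m$, these yield

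$$
|f'|\le C(1+h)\,mG''=C(1+u^2)/u.
$$

The first integral in Eq. S7 is thus bounded in absolute value by

$$
C\int(1+u^2)\big(|u_x||\sigma|+|u_x|^3\big)\le C(1+U^2)\,\mathcal R\le C(1+E),
$$

where we used Eq. S4. With Eq. S5, we conclude that

$$
\mathcal G\,|\dot\Phi|\le C_1-C_2\dot{\mathcal G}
$$

for universal $C_1,C_2>0$. Divide by $\mathcal G$, integrate, and use Eq. S6:

$$
|X(T)|\le2L+C_1L\int_0^T\frac{dt}{\mathcal G}+C_2L\log\frac{\mathcal G(0)}{\mathcal G(T)} . \tag{S8}
$$

**Step 3: spillage.** Jensen's inequality on a half ring of area at most $\epsilon$ gives $\mathcal G\ge\frac L2G(2\epsilon/L)$ at all large times. Moreover,

$$
G(h)\ge\int_h^{2h}(s-h)G''(s)\,ds\ge \frac{c}{h^{1/2}(h+b)}.
$$

Dividing Eq. S8 by $T$ and letting $T\to\infty$ proves Eq. 7. ∎

### D. Two passive menisci

We need Bretherton's meniscus profiles (8), with equal limiting curvatures. For completeness we prove their existence by shooting, a standard method for such equations (15).

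**Lemma S2.** *For some $\kappa>0$, the equation*

$$
H'''=\frac{H-1}{H^3} \tag{S9}
$$

*has positive solutions $H_r$ and $H_f$ on $\mathbb R$ with the following behaviour.*

- *As $\xi\to-\infty$, $(H_r,H_r',H_r'')\to(1,0,0)$ exponentially and $H_f''=\kappa+O(|\xi|^{-3})$.*
- *As $\xi\to+\infty$, $(H_f,H_f',H_f'')\to(1,0,0)$ exponentially and $H_r''=\kappa+O(\xi^{-3})$.*

*Proof.* The disjoint open sets

$$
O_+=\{H>1,\ H'>0,\ H''>0\},\qquad O_-=\{H<1,\ H'<0,\ H''<0\}
$$

are forward invariant. The equilibrium $(1,0,0)$ is hyperbolic, its eigenvalues being the cube roots of unity. A solution can cease to exist only if $H$ approaches $0$.

*The rear meniscus.* Let $H_r$ be the branch of the unstable manifold that lies in $O_+$. Its second derivative increases, so $H_r\ge c\xi^2$ for large $\xi$. Hence $H_r'''=O(\xi^{-4})$, and $H_r''=\kappa+O(\xi^{-3})$ for some $\kappa>0$.

*Shooting for the front.* Start from $(H,H',H'')=(n,-a,\kappa)$, with $n\ge2$ and $a\ge0$. While $H>1$ we have $H''\ge\kappa$. So the solution either enters $O_+$ or decreases to the value $1$, at a point that we relabel $\xi=0$. In the latter case, on the part of the solution with $\xi\le0$, we have $H\ge1+\kappa\xi^2/2$, and therefore

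$$
\kappa\le H''(\xi)\le\kappa+\int_{|\xi|}^\infty\frac{ds}{(1+\kappa s^2/2)^2}. \tag{S10}
$$

Let $B$ be the right side at $\xi=0$.

If $H'(0)^2>2B$, the solution enters $O_-$. Indeed, as $H$ falls below $1$ we have $H''\le B$, so $H'^2\ge H'(0)^2-2B>0$ and $H$ keeps falling. If $H''$ stayed nonnegative, $H$ would reach $0$ with bounded slope. Eq. S9 would then force $H''\to-\infty$, a contradiction.

For large $a$, the solution reaches $1$ with slope close to $-a$, because $H'''$ is bounded for $H\ge1$. It therefore enters $O_-$. For $a=0$ it enters $O_+$. By connectedness, some $a_n$ gives a solution that enters neither set.

The data of these solutions at $\xi=0$ are bounded, and by Eq. S10 their starting points tend to $-\infty$ as $n\to\infty$. A subsequence converges to a solution $H$ that satisfies Eq. S10 on $(-\infty,0]$ and never enters $O_\pm$. It remains to show that $H$ tends to the equilibrium.

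*Two monotone quantities.* Put $\Gamma=(H-1)^2/(2H^2)$ and

$$
Q_1=H'H''-\Gamma,\qquad Q_2=(H-1)H''-\tfrac12H'^2 .
$$

Then $Q_1'=H''^2$ and $Q_2'=(H-1)^2/H^3$.

If $Q_1$ became positive, $H'$ and $H''$ would keep a common sign, and the solution would enter $O_+$ or $O_-$. Thus $Q_1\le0$, and $H''$ is square integrable on the forward interval of existence.

Suppose this interval ended at a finite $\xi_*$. Then $H'$ would be bounded, and so would $\int\Gamma=\int(H'H''-Q_1)$. But $H\le C(\xi_*-\xi)$ would make $\int\Gamma$ diverge. So the solution is global.

If $Q_2$ became positive, $(H-1)H''$ would stay above a positive constant, and so would $((H-1)H')'$. The solution would again enter $O_+$ or $O_-$. Hence $Q_2\le0$, and

$$
\int_0^\infty\Big[H''^2+\frac{(H-1)^2}{H^3}\Big]d\xi<\infty. \tag{S11}
$$

*Convergence.* Suppose $H>2$ for all large $\xi$. Then $H''$ is eventually increasing and square integrable, hence negative. So $H\le C\xi$, which contradicts Eq. S11. There are therefore arbitrarily large $\xi$ with $H(\xi)\le2$.

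For such $\xi$, Eq. S11 shows that on $[\xi-1,\xi+1]$ the function $H$ is within $o(1)$ of its tangent line in $C^1$. Positivity bounds the slope of this line by $2+o(1)$, so $H\le5$ on the interval. Eq. S11 then forces the line to tend to the constant $1$.

In particular $H\ne2$ for large $\xi$, so eventually $H<2$ and the preceding argument applies at every large $\xi$. Thus $H\to1$, $H'\to0$ and $H'''\to0$, which imply $H''\to0$. Hyperbolicity makes the convergence exponential. Take $H_f=H$. ∎

### E. Proof of Theorem 3

We first allow $|\zeta|\le C_0$ for a universal $C_0$, and then rescale.

**Step 1: the profile.** Fix a cutoff $\varphi$ equal to $1$ on $[-1,1]$ and supported in $(-\frac32,\frac32)$. For $0<\lambda\le\lambda_0$, with $\lambda_0$ small and universal, define

$$
P(x)=1+\varphi(x+1)\Big[H_r\Big(\frac{x+1}\lambda\Big)-1\Big]+\varphi(x-1)\Big[H_f\Big(\frac{x-1}\lambda\Big)-1\Big],
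$$

$$
\Sigma(x)=\lambda^{-3}\int_{-\infty}^x\frac{P-1}{P^3}.
$$

Then $P\ge c$, $P=1$ for $|x|\ge\frac52$, and $\alpha_\lambda:=\int(P-1)\asymp\lambda^{-2}$. We estimate $\Sigma-P''$ from left to right, using Lemma S2.

- For $x\le-2$, both $\Sigma$ and $P''$ are exponentially small in $1/\lambda$.
- On $[-2,-\frac12]$, Eq. S9 makes $\Sigma-P''$ constant. In particular, $\Sigma(-\frac12)=\kappa\lambda^{-2}+O(\lambda)$.
- On $[-\frac12,\frac12]$, we have $P\asymp\lambda^{-2}$, $|P''|\le C\lambda^{-2}$ and $\Sigma'=O(\lambda)$. Hence $|\Sigma-P''|\le CP$ and $\Sigma(\frac12)=\kappa\lambda^{-2}+O(\lambda)$.
- On $[\frac12,2]$, $\Sigma-P''$ is again constant. It is $O(\lambda)$ because the two menisci have the same limiting curvature.
- For $x\ge2$, both $\Sigma'$ and $P''$ are exponentially small, and they vanish beyond $\frac52$.

Thus $|\Sigma-P''|\le CP$ everywhere, and $\Sigma_\infty:=\Sigma(+\infty)=O(\lambda)$.

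**Step 2: closing the ring.** On $[-L/2,L/2]$, with $L\ge10$, put

$$
\widetilde\Sigma(x)=\Sigma(x)-\Sigma_\infty\frac{\int_{-L/2}^xP^{-3}}{\int_{-L/2}^{L/2}P^{-3}} .
$$

This function is smooth and periodic. Set $\delta=(L+\alpha_\lambda)^{-1}$ and $V=\delta^3\lambda^{-3}$. As functions of $x-Vt$, define

$$
h=\delta P,\qquad \sigma=\delta\widetilde\Sigma,\qquad \zeta=(\widetilde\Sigma-P'')/P .
$$

Then $\int h=1$, $\sigma=h_{xx}+\zeta h$ and $|\zeta|\le C_0$. The flux is

$$
h^3\sigma_x=V(h-\delta)+j,\qquad j=-\delta^4\Sigma_\infty\Big/\!\int P^{-3}.
$$

Since $j$ is constant, this is an exact travelling wave.

For large $L$, continuity in $\lambda$ lets us choose $\alpha_\lambda=(4/\epsilon-1)L$. Then $\delta=\epsilon/(4L)$ and $\lambda^2\asymp\delta$, so $V\asymp\delta^{3/2}$. Because $\int P^{-3}\ge L/2$, we have $|j|L\le C\delta V\le V/8$ for large $L$. Therefore

$$
\dot X=V(1-\epsilon/4)+jL\ge\tfrac34V.
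$$

**Step 3: rescaling.** Enlarge $C_0$ so that also $|P''|\le C_0P$ when $\lambda=\lambda_0$. Let $k=\sqrt{2C_0}$. The substitution

$$
h\mapsto k^{-1}h(x/k,\,t/k^7),\qquad \zeta\mapsto k^{-2}\zeta(x/k,\,t/k^7)
$$

preserves the equation, the area and the product $\delta L$. It multiplies lengths by $k$ and speeds by $k^{-6}$, and it gives $|\zeta|\le\frac12$. This proves statements 1–3 for a large enough $L_0\ge10k$.

**Step 4: starting from rest.** We use a quasi-static deformation, as in ref. 16. Let $(h_s,V_s,\zeta_s)$, $0\le s\le1$, be a smooth family of unit-area travelling waves with $|\zeta_s|<1$. Choose periodic functions $r_s$ and $p_s$, smooth in $s$, such that

$$
\partial_xr_s=-\partial_sh_s,\qquad \int r_sh_s^{-3}=0,\qquad \partial_xp_s=r_sh_s^{-3}.
$$

For any smooth $s(t)$, the profile $h_{s(t)}\big(x-\int_0^tV_{s(t')}dt'\big)$ is an exact solution with activity $\zeta_s+\dot s\,p_s/h_s$. By compactness, this activity is admissible when $|\dot s|$ is small. Taking $s(t)$ constant near its endpoints lets us concatenate such families smoothly.

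Three families suffice, all understood after the rescaling of Step 3.

1. Resting drops correspond to pairs $(h,\sigma)$ with constant $\sigma$ and $|\sigma-h_{xx}|<h$. These pairs form a convex set, which contains the profile with $\lambda=\lambda_0$ together with $\sigma=0$. Join the given drop to this pair by a segment.
2. Keeping that profile fixed, multiply the speed and stress of its travelling wave by $s\in[0,1]$. The activity is a convex combination of its values at $s=0$ and $s=1$, so $|\zeta_s|\le\frac12$.
3. Decrease $\lambda$ from $\lambda_0$ to the value chosen in Step 2, through the travelling waves constructed there.

This steers the drop onto the required wave in finite time. ∎
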